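\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\Top}{\mathrm{Top}}

\title{Explainable $k$-medians Clustering under Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering assigns points to clusters with a decision tree that tests one feature at each node. For $k$-medians, the resulting loss in cost, called the price of explainability, is known to be polylogarithmic in $k$ under each fixed finite $\ell_p$ norm. We determine this price for every norm, up to polylogarithmic factors that do not involve the dimension. It lies between $\Omega(\kappa_k/\log(k\kappa_k))$ and $O(\kappa_k\log^3k)$, where $\kappa_k$ measures how well $k$ vectors can be told apart from the origin by one coordinate each.

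The price is polylogarithmic for all Orlicz, top-$\ell$, ordered and Lorentz norms. For the mixed norm $\ell_q(\ell_p)$, it is polylogarithmic when $q\le p$ and $\tilde\Theta(k^{1/p-1/q})$ when $q>p$. For the worst symmetric norm on $\R^d$, it is $\tilde\Theta(\min\{k,\log d\})$. We also show that larger trees do not remove a large price: under every monotone norm, allowing $N$ leaves reduces the worst-case loss by a factor at most polylogarithmic in $N$ and $d$.
\end{abstract}

\section{Introduction}

People who act on a clustering often need to know why a record was placed in one group and not in another. The nearest-center rule gives no short answer, since it involves all features at once. \citet{DFMR20} proposed to describe the clusters by a small decision tree, and asked how much this increases the clustering cost. The answer may depend on how distance is measured, which is itself a modeling choice. One may want to count only the few largest discrepancies between two records, or to combine related features into groups. This paper identifies the norms under which good explanations always exist.

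Fix a norm $\|\cdot\|$ on $\R^d$. A data set is a finite set $X\subset\R^d$ with positive weights $w(x)$. Its cost with respect to a set of centers $C$ is
$\cost(X,C)=\sum_{x\in X}w(x)\min_{c\in C}\|x-c\|$,
and $\OPT_k(X)$ is the least cost with at most $k$ centers. A \emph{threshold tree} $\calT$ tests a condition $x_i\le\theta$ at each internal node and has a center at each leaf. We write $\calT(x)$ for the center at the leaf reached by $x$, and
\[
\cost(X,\calT)=\sum_{x\in X}w(x)\,\|x-\calT(x)\|.
\]
For $N\ge k$, let $\Price_{k,N}$ be the least $P$ such that every $X$ has a tree with at most $N$ leaves and cost at most $P\cdot\OPT_k(X)$. The \emph{price of explainability} of the norm is $\Price_k=\Price_{k,k}\ge1$.

For the $\ell_1$ norm, \citet{DFMR20} placed the price between $\Omega(\log k)$ and $O(k)$. Polylogarithmic upper bounds were found by \citet{MS21}, \citet{GJPS21} and \citet{EMN22}, and the optimal order $\log k$ by \citet{GPSY23} and \citet{MS23}. For $\ell_2$, \citet{MS21} obtained a bound of roughly $\log^{3/2}k$. The work closest to ours is that of \citet*{MPS25}. For each finite $p$, they proved an upper bound of $O(p(\log k)^{1+1/p-1/p^2}\log\log k)$ and a lower bound of $\Omega(\log k)$ under $\ell_p$, and they gave a dynamic version of their algorithm. The $p$-th power of the $\ell_p$ norm is a different objective, studied by \citet{GJPS21} and \citet{Kul26}.

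These algorithms use the fact that a power of the norm is a sum over coordinates. They leave open whether a polylogarithmic price is special to $\ell_p$ or holds for all reasonable norms. We show that neither is the case, and that the following quantity decides the matter.

\begin{definition}\label{def:witness}
A \emph{witness list} for nonzero vectors $v^1,\dots,v^n$ is a list of coordinates $I=(i_1,\dots,i_n)$ with $v^j_{i_j}\ne0$ for all $j$. For $x\in\R^d$, let
\[
f_I(x)=\max\big\{\|v^j\| : |x_{i_j}|\ge|v^j_{i_j}|\big\},
\]
where the maximum of the empty set is $0$. The \emph{witness constant} $\kappa_k$ is the least $K$ such that every family of at most $k$ nonzero vectors has a random witness list with $\E f_I(x)\le K\|x\|$ for all $x\in\R^d$.
\end{definition}

Thus each $v^j$ is recognized by a single feature, and $x$ pays for the longest vector it can be mistaken for. The definition involves no tree and no data set. Throughout, $k\ge3$, logarithms are binary, and all hidden constants are absolute. The notation $\tilde\Theta$ hides only powers of $\log k$.

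\begin{theorem}\label{thm:main}
For every norm, in every dimension,
\[
\Omega\!\left(\frac{\kappa_k}{\log(k\kappa_k)}\right)\le\Price_k\le O\big(\kappa_k\log^3k\big).
\]
In particular, a family of norms has price polylogarithmic in $k$ if and only if its witness constants are polylogarithmic in $k$.
\end{theorem}

We then work out the standard families. A norm is \emph{monotone} if $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. It is \emph{symmetric} if it is also invariant under permutations of the coordinates. Let $x^*_1\ge\dots\ge x^*_d$ be the sorted values $|x_i|$. A \emph{Lorentz} norm is $(\sum_ia_i(x^*_i)^p)^{1/p}$ with $p\ge1$ and nonincreasing $a_i\ge0$. The case $p=1$ gives the \emph{ordered} norms, which include $\Top_\ell(x)=x^*_1+\dots+x^*_\ell$. An \emph{Orlicz} norm has unit ball $\{x:\sum_iG(|x_i|)\le1\}$ for a nonzero convex $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. The \emph{mixed} norm $\ell_q(\ell_p)$ splits the coordinates into blocks and takes the $\ell_q$ norm of the $\ell_p$ norms of the blocks.

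\begin{theorem}\label{thm:families}
\leavevmode
\begin{enumerate}
\item[(a)] $\Price_k=O(\log^4k)$ for all Orlicz norms, all Lorentz norms, and all norms $\ell_q(\ell_p)$ with $1\le q\le p\le\infty$.
\item[(b)] For $1\le p<q\le\infty$, the norm $\ell_q(\ell_p)$ with at least $k$ blocks of size at least $k$ has $\Price_k=\tilde\Theta(k^{1/p-1/q})$.
\item[(c)] The supremum of $\Price_k$ over monotone norms on $\R^d$ is $\tilde\Theta(\min\{k,\sqrt d\})$.
\item[(d)] The supremum of $\Price_k$ over symmetric norms on $\R^d$, $d\ge2$, is $\tilde\Theta(\min\{k,\log d\})$.
\end{enumerate}
\end{theorem}

For example, $\ell_1(\ell_2)$ has polylogarithmic price, while $\ell_2(\ell_1)$ has price about $\sqrt k$. To our knowledge, these are the first polynomial lower bounds for explainable $k$-medians under monotone norms.

For $k$-means, the price is $\Omega(k)$ \citep{GJPS21,EMN22}, but it becomes polylogarithmic with $2k$ leaves \citep{MS22}. Our last theorem limits this remedy for $k$-medians.

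\begin{theorem}\label{thm:leaves}
For every monotone norm on $\R^d$ and every $N\ge k$,
\[
\Price_k\le O\big(\log N\cdot\log^3k\cdot\log(kd)\big)\cdot\max\{1,\Price_{k,N}\}.
\]
\end{theorem}

For $\ell_\infty(\ell_1)$, and for a suitable symmetric norm, we show more precisely that any ratio $P\ge1$ requires $2^{\Omega(k/P)}$ leaves.

We do not determine the exact powers of $\log k$, and for a fixed finite $p$ the specialized $\ell_p$ bounds above are sharper than ours. Our algorithm is static. It runs in polynomial time apart from drawing the witness lists, which we do not claim can be done efficiently for an arbitrary norm.

\subsection{Techniques}

The algorithm keeps the outer recursion of \citet{MS21} and \citet{MPS25}: it cuts centers away from their coordinate-wise median and recurses on the pieces. Within a call, each center contributes one cut, on its witness coordinate, and the farthest center goes first. The thresholds follow a truncated exponential law, as in the decompositions of \citet{Bar96}. Under this law, a cut that risks separating a point from its center is also likely to end their part in the call. The pair therefore pays for the worst of the $k$ cuts and not for their sum. We also keep the thresholds away from all centers, so that only $O(\log k)$ magnitudes of displacement matter.

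The lower bound extracts witnesses from a good tree. As in the hitting set constructions of \citet{BFG22} and \citet{GPSY23}, we place data around the origin and heavy centers elsewhere. This alone fails when the vectors have very different lengths, because the tree may divert a point to a short vector before a long one can attract it. We prevent this with \emph{guard} points. They add little to the optimal cost, but they make it prohibitively expensive to cut off a short vector too early. To ensure that a guard is present on every coordinate, we split each vector into two parts with disjoint supports.

For trees with many leaves, we use noise that is a coordinate-wise maximum of independent vectors. Some leaf receives this noise with probability $\Omega(1/N)$, and the upper faces of that leaf supply witnesses.

For concrete norms, we draw witnesses by rescaling the coordinates at random and comparing with $\ell_\infty$. \citet{ANNRW17} used such rescalings for nearest neighbor search under Orlicz and top-$\ell$ norms.

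\section{Algorithm}\label{sec:algorithm}

It is convenient to have a linear companion to $\kappa_k$. For a witness list $I$, let
\[
g_I(x)=\max_j\ \|v^j\|\cdot\frac{|x_{i_j}|}{|v^j_{i_j}|}.
\]
This is a weighted $\ell_\infty$ seminorm with $g_I(v^j)\ge\|v^j\|$. The \emph{stretch constant} $\sigma_k$ is defined as in Definition~\ref{def:witness}, with $g_I$ in place of $f_I$. Both constants are finite, since one may take the largest coordinate of each vector as its witness. Both are attained, since the distributions on witness lists form a compact set. We have $f_I\le g_I$, and lists for two families can be concatenated. Hence
\begin{equation}\label{eq:subadd}
1\le\kappa_k\le\sigma_k,\qquad \kappa_{a+b}\le\kappa_a+\kappa_b,\qquad \sigma_{a+b}\le\sigma_a+\sigma_b.
\end{equation}

For a monotone norm, $\sigma_k\le k$. Indeed, given $v\ne0$, duality provides $\lambda\ge0$ with $\sum_i\lambda_i|v_i|=\|v\|$ and $\sum_i\lambda_i|x_i|\le\|x\|$ for all $x$. Choosing the witness $i$ with probability $\lambda_i|v_i|/\|v\|$ shows that $\sigma_1=1$.

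The algorithm receives a set $C$ of $k$ centers and does not look at the data. It calls \textsc{Peel} (Figure~\ref{fig:peel}) on the root, whose cell is $\R^d$. We write $\mu$ for Lebesgue measure on the line.

\begin{figure}[ht]
\begin{framed}
\begin{center}\textbf{Algorithm} \textsc{Peel}\end{center}
\textbf{Input:} a leaf whose cell contains a set $S\subseteq C$ of at least two centers\\
\textbf{Output:} a subtree with one center of $S$ in each leaf
\begin{enumerate}
\item Let $m$ be a coordinate-wise median of $S$. List $S\setminus\{m\}$ as $c^1,\dots,c^n$ so that the distances $D_j=\|c^j-m\|$ are nonincreasing.
\item Draw a witness list $I=(i_1,\dots,i_n)$ for the vectors $v^j=c^j-m$. Set
$b_j=|v^j_{i_j}|$ and $y_j(z)=\operatorname{sgn}(v^j_{i_j})\,(z_{i_j}-m_{i_j})$.
\item For each $j$, let
\[
A_j=\Big\{\theta\in[b_j/2,\,b_j] : |\theta-y_j(c)|\ge\frac{b_j}{8k}\text{ for all }c\in S\Big\},
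\qquad
\varphi_j(y)=\frac{\mu(A_j\cap(-\infty,y))}{\mu(A_j)}.
\]
Draw independent thresholds $\theta_j\in A_j$ with
$\Pr\{\theta_j<y\}=\big((k+1)^{\varphi_j(y)}-1\big)/k$,
and set $H_j=\{z:y_j(z)>\theta_j\}$.
\item Call the input cell the \emph{main cell} and set $U=S$. For $j=1,\dots,n$:
\begin{itemize}
\item if $U\cap H_j=\emptyset$, do nothing;
\item if $U\subseteq H_j$, leave the loop;
\item otherwise, split the main cell along the boundary of $H_j$. The part outside $H_j$ becomes the main cell, and $U$ becomes $U\setminus H_j$.
\end{itemize}
\item Call \textsc{Peel} on every resulting cell, including the main cell, that contains at least two centers. Label every other cell with its center.
\end{enumerate}
\end{framed}
\caption{Explainable $k$-medians under an arbitrary norm}
\label{fig:peel}
\end{figure}

Step 3 removes at most $k$ intervals of length $b_j/(4k)$ from an interval of length $b_j/2$, so $\mu(A_j)\ge b_j/4$. The thresholds have continuous distributions, and we ignore the null event that a given point lies on a cut.

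Every split leaves a center on both sides. Since $\theta_j>0$ and $m$ is a median, each $H_j$ contains at most $|S|/2$ centers of $S$. Also, $c^j\in H_j$. So at the end of Step 4, either $U$ lies in some $H_j$ or $U=\{m\}$. Every resulting cell therefore has at most $|S|/2$ centers. The recursion has depth at most $\log k$, and the final tree has exactly $k$ leaves.

\section{Analysis of approximation factor}\label{sec:analysis}

The following theorem, applied to optimal centers, gives the upper bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
If the witness lists are drawn as in the definition of $\kappa_k$, then for every $x\in\R^d$ and every $c\in C$,
\[
\E\|x-\calT(x)\|\le O(\kappa_k\log^3k)\,\|x-c\|.
\]
If they are drawn as in the definition of $\sigma_k$, the same holds with the factor $O(\sigma_k\log^2k)$.
\end{theorem}

Fix $x$ and $c$, and consider a call whose input cell contains both. If a split in this call separates them, the \emph{charge} of the call is the diameter of $U$ just before that split. Otherwise the charge is $0$. In the first case both $c$ and $\calT(x)$ belong to that set $U$. Hence $\|x-\calT(x)\|$ is at most $\|x-c\|$ plus the sum of the charges. Put
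\[
\Delta_j=\big|\varphi_j(y_j(x))-\varphi_j(y_j(c))\big|.
\]

\begin{lemma}\label{lem:charge}
Conditioned on the input of the call and on its witness list, the expected charge is at most $4\ln(k+1)\cdot\max_jD_j\Delta_j$.
\end{lemma}

We derive the theorem first and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $z=x-c$. The function $\varphi_j$ is $(4/b_j)$-Lipschitz, and it is constant within distance $b_j/(8k)$ of $y_j(c)$. Therefore
\begin{equation}\label{eq:delta}
\Delta_j\le\min\{1,\ 4|z_{i_j}|/b_j\},\qquad\text{and}\qquad \Delta_j=0\ \text{ if }\ |z_{i_j}|<b_j/(8k).
\end{equation}
Suppose that $\Delta_j>0$, and let $s$ be the least nonnegative integer with $2^s|z_{i_j}|\ge b_j$. By \eqref{eq:delta}, we have $s\le\lceil\log(8k)\rceil$ and $\Delta_j\le8\cdot2^{-s}$. By the definition of $f_I$, we have $D_j\le f_I(2^sz)$. Thus
\[
\E\max_jD_j\Delta_j\le8\sum_{s=0}^{\lceil\log(8k)\rceil}2^{-s}\,\E f_I(2^sz)\le8(\log k+5)\,\kappa_k\|z\|.
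\]
By Lemma~\ref{lem:charge}, the expected charge of a call, given its input, is $O(\kappa_k\log^2k)\|z\|$. At each of the at most $\log k$ recursion depths, at most one call contains both $x$ and $c$. Summing over the depths proves the first bound.

For the second bound, \eqref{eq:delta} gives $\max_jD_j\Delta_j\le4g_I(z)$, which has mean at most $4\sigma_k\|z\|$. We conclude in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $\tau$ be the first index $j$ such that $H_j$ contains $x$ or $c$, whether or not the algorithm splits along $H_j$. Let $\tau=\infty$ if there is none. Before iteration $\tau$, both points stay in the main cell.

Suppose that the loop reaches iteration $\tau$ and that $H_\tau$ contains both points. Then $c\in U\cap H_\tau$, so either the loop ends or the two points are split off together. A separation therefore requires that $H_\tau$ contain exactly one of them. It then occurs at iteration $\tau$ or later, when $U\subseteq\{c^\tau,\dots,c^n,m\}$. So the charge is at most $2D_\tau$.

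Let $F_j(z)=\Pr\{z\in H_j\}$ and $q_j=\max\{F_j(x),F_j(c)\}$. The events $x\in H_j$ and $c\in H_j$ are nested. At least one of them holds with probability $q_j$, and exactly one holds with probability $|F_j(x)-F_j(c)|$. The function $\psi(t)=((k+1)^t-1)/k$ satisfies $\psi'=\ln(k+1)\,(\psi+1/k)$, so
\[
|F_j(x)-F_j(c)|\le\ln(k+1)\,\Delta_j\,(q_j+1/k).
\]
By independence of the thresholds, the expected charge is at most
\[
\sum_{j=1}^n\Pr\{\tau\ge j\}\cdot2D_j\cdot\ln(k+1)\,\Delta_j\,(q_j+1/k).
\]
Finally, $\sum_j\Pr\{\tau\ge j\}\,q_j=\Pr\{\tau<\infty\}\le1$ and $n/k\le1$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that good trees yield good witnesses, first for $k$ leaves and then for $N$ leaves. Both arguments use the minimax theorem in the following form. It is von Neumann's theorem for finite $\mathcal F$, and extends to all $\mathcal F$ by compactness of the simplex.

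\begin{fact}\label{fact:minimax}
Let $\mathcal F$ be a family of real functions on a finite set $\Omega$. Suppose that every finite convex combination of members of $\mathcal F$ is nonpositive somewhere on $\Omega$. Then there is a distribution on $\Omega$ under which every member of $\mathcal F$ has nonpositive mean.
\end{fact}

\subsection{Trees with $k$ leaves}

Say that a tree is \emph{pinned} to $C$ if each leaf contains exactly one point of $C$ and has that point as its center. The next lemma is the usual device of making the centers heavy. Its proof is in Appendix~\ref{apx:pin}.

\begin{lemma}\label{lem:pin}
For every set $C$ of $k$ points and every data set $X$, some tree $\calT$ pinned to $C$ has $\cost(X,\calT)\le\Price_k\cdot\cost(X,C)$.
\end{lemma}

When we have fewer than $k$ centers, we \emph{pad} them with distinct points whose norms are at least twice the norm of every other center.

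\begin{theorem}\label{thm:lower}
For every norm, $\kappa_k=O\big(\Price_k\cdot\log(k\,\Price_k)\big)$.
\end{theorem}

This completes Theorem~\ref{thm:main}: either $\Price_k\ge\kappa_k$, or $\log(k\,\Price_k)\le\log(k\kappa_k)$.

Write $P=\Price_k$, $n=\lfloor(k-1)/2\rfloor$ and $L=\lceil\log(9k^3P)\rceil$. The \emph{level} of a nonzero vector $v$ is $\lfloor\log\|v\|\rfloor$. We call $v$ \emph{spread} if $\|v_ie_i\|\le\|v\|/3$ for all $i$, where $e_i$ is the $i$-th basis vector.

\begin{lemma}\label{lem:guards}
Any family of at most $n$ spread vectors whose levels are congruent modulo $L$ has a random witness list with $\E f_I(x)\le48P\|x\|$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first claim that $\|x_ie_i\|\le2P\|x\|$ for all $x$ and $i$. Assume that $h=x_ie_i\ne0$, and apply Lemma~\ref{lem:pin} to the single point $x$ and the padded centers $\{0,h\}$. Leaves are boxes, and a box that contains $0$ and $x$ also contains $h$. So $x$ is not in the leaf of $0$, and it pays at least $\|h\|-\|x\|$. Hence $\|h\|\le(P+1)\|x\|$, which proves the claim.

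Now take at most $n$ nonzero vectors. If $v$ is not spread, give it a witness $i$ with $\|v_ie_i\|>\|v\|/3$. Then $|x_i|\ge|v_i|$ implies $\|v\|\le3\|x_ie_i\|\le6P\|x\|$. Divide the spread vectors into $L$ classes by their level modulo $L$, and apply Lemma~\ref{lem:guards} to each class. Concatenating the lists gives $\kappa_n\le6P+48PL$. Since $k\le4n$, we have $\kappa_k\le4\kappa_n$ by \eqref{eq:subadd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guards}]
Let $X$ be a data set with $\sum_xw(x)\|x\|=1$. By Fact~\ref{fact:minimax}, it suffices to find one witness list $I$ with $\sum_xw(x)f_I(x)\le48P$.

\medskip\noindent\textbf{Centers:}
Let $v^j$ have level $g$. Build it up by adding one coordinate at a time, and stop when the norm first reaches $\|v^j\|/3$. Since $v^j$ is spread, the norm is then at most $2\|v^j\|/3$. So $v^j$ is a sum of two vectors with disjoint supports, each of norm at least $\|v^j\|/3\ge2^g/3$.

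There are at most $k-1$ such vectors in total. Multiply each by a factor in $(0,1]$ so that those coming from level $g$ have distinct norms in the set
\[
\big\{2^g(1+t/k)/6 : t=1,\dots,k-1\big\}.
\]
We call the two resulting vectors the \emph{halves} of $v^j$, and we regard them as centers of level $g$. Let $C$ consist of the origin, all halves, and padding. Different levels differ by at least $L$. Comparing norms therefore shows that a center of level $g$ is at distance at least $2^g/(6k)$ from every other center.

\medskip\noindent\textbf{Data:}
For each $x\in X$, place weight $w(x)$ at $x$ and at $-x$. For each half $h$ and each half $y$ of lower level than $h$, place a \emph{guard} at $h+y$ with weight $1/(k^2\|y\|)$. Assigning $\pm x$ to the origin and $h+y$ to $h$ costs at most $3$ in total. By Lemma~\ref{lem:pin}, some tree $\calT$ pinned to $C$ has cost at most $3P$ on these points.

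Every guard $h+y$ lies in the leaf of $h$. To see this, let $h$ have level $g$, so that $\|y\|\le2^{g-L}/3$. In any other leaf, the guard alone would cost at least
\[
\frac{2^g/(6k)-\|y\|}{k^2\|y\|}\ \ge\ \frac{2^L/(2k)-1}{k^2}\ >\ 3P.
\]

\medskip\noindent\textbf{Witnesses:}
Follow the path from the root to the leaf of the origin. Let $\omega_j$ be the first cut on this path that separates the origin from a half of $v^j$, and let $i_j$ be its coordinate. Then $v^j_{i_j}\ne0$, so $I=(i_j)_j$ is a witness list.

We claim that no cut on the path, up to and including $\omega_j$, separates the origin from a half $y$ of lower level than $v^j$. Suppose that one does, and let $i$ be its coordinate. Both halves of $v^j$ reach the node of this cut. Their supports are disjoint, so one of them, say $h$, has $h_i=0$. The $i$-th coordinates of $h$ and $h+y$ are $0$ and $y_i$, so these two points lie on opposite sides of the cut. Then the guard $h+y$ is not in the leaf of $h$, a contradiction.

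Now suppose that $|x_{i_j}|\ge|v^j_{i_j}|$, and let $v^j$ have level $g$. The halves of $v^j$ are no larger than $v^j$ in absolute value in any coordinate. So one of $x$ and $-x$ lies on the side of $\omega_j$ opposite to the origin, and this point leaves the path no later than $\omega_j$. By the claim, its center is neither the origin nor a half of level below $g$. That center therefore has norm at least $2^g/6\ge\|v^j\|/12$. It follows that
\[
f_I(x)\le12\big(\|x-\calT(x)\|+\|-x-\calT(-x)\|+\|x\|\big).
\]
Summing with the weights $w(x)$ gives $\sum_xw(x)f_I(x)\le12(3P+1)\le48P$.
\end{proof}

\subsection{Trees with $N$ leaves}

In this subsection the norm is monotone and $P=\max\{1,\Price_{k,N}\}$. Inequalities between vectors are coordinate-wise, and $\vee$ denotes the coordinate-wise maximum.

\begin{lemma}\label{lem:box}
Let $u^1,\dots,u^r\ge0$ have norm at least $1$, where $1\le r\le k-1$. Let $X$ be a data set of nonzero nonnegative vectors. There is $b\in[0,\infty]^d$ such that $u^j\not\le b$ for at least $r/2$ indices $j$, and
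\[
w\{x\in X:x\not\le b\}\le12P\ln(4N)\sum_{x\in X}w(x)\|x\|.
\]
\end{lemma}

\begin{proof}
Scale the weights so that $\sum_xw(x)\|x\|=1$, and put $\varepsilon=1/(12P)$. Select each $x\in X$ independently with probability $1-e^{-\varepsilon w(x)}$. Let $Z$ be the coordinate-wise maximum of the selected points and the origin. By monotonicity, $\E\|Z\|\le\varepsilon$. Let $J$ be an independent uniform index in $\{1,\dots,r\}$.

Consider the data set whose weight function is the law of $Z$ plus the law of $Z\vee u^J$. Since $0\le(Z\vee u^J)-u^J\le Z$, the centers $0,u^1,\dots,u^r$ have cost at most $2\varepsilon$ on it. Take a tree with at most $N$ leaves and cost at most $2\varepsilon P$. When $Z$ and $Z\vee u^J$ share a leaf, they together pay at least their distance, which is at least $1-\|Z\|$. So they share a leaf with probability at most $2\varepsilon P+\varepsilon\le1/4$.

By Markov's inequality, with probability at least $1/2$ the point $Z$ shares its leaf with $Z\vee u^j$ for at most $r/2$ indices $j$. With probability at least $3/4$, it lies in a leaf $B$ with $\Pr\{Z\in B\}\ge1/(4N)$. Fix an outcome $z$ with both properties, and write its leaf as $B=\{y:a_i<y_i\le b_i\text{ for all }i\}$.

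If $u^j\le b$, then $z\vee u^j\in B$. So $u^j\not\le b$ for at least $r/2$ indices. Moreover,
\[
\frac1{4N}\le\Pr\{Z\le b\}=\exp\big(-\varepsilon\,w\{x\in X:x\not\le b\}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaves}]
Let $K=12P\ln(4N)\lceil\log k\rceil$ and $R=\lceil\log(3kd)\rceil$. We show that $\sigma_{k-1}\le1+2KR$. The theorem then follows from \eqref{eq:subadd} and the second bound of Theorem~\ref{thm:upper}. Since $\sigma_{k-1}\le k$, we may assume that $K\le k$.

The function $g_I$ does not change when the vectors are rescaled or their signs are changed. So take nonnegative unit vectors $u^1,\dots,u^r$ with $r\le k-1$. By Fact~\ref{fact:minimax}, it suffices to consider a set $X$ of nonnegative unit vectors with total weight $1$, and to find $I$ with $\sum_xw(x)g_I(x)\le1+2KR$.

Form a data set $X'$ as follows. For $x\in X$ and $0\le s<R$, place weight $2^sw(x)/R$ at $2^{-s}x$. Also place weight $3K$ at the point $z$ with $z_i=1/(3Kd\|e_i\|)$. The weighted sum of the norms in $X'$ is at most $2$.

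Apply Lemma~\ref{lem:box} to $X'$ at most $\lceil\log k\rceil$ times, each time with the vectors $u^j$ that have not yet been excluded. Let $b$ be the coordinate-wise minimum of the results. Then $u^j\not\le b$ for all $j$, and the points $x'\in X'$ with $x'\not\le b$ have total weight at most $2K$. In particular, $z\le b$.

Choose $i_j$ with $u^j_{i_j}>b_{i_j}$. For $x\in X$, we have $g_I(x)\le\gamma(x):=\max_ix_i/b_i$. Since $x_i\|e_i\|\le1$ and $b\ge z$, we also have $\gamma(x)\le3Kd\le2^R$. Therefore
\[
\gamma(x)\le1+\sum_{s=0}^{R-1}2^s\,\mathbf 1\{\gamma(x)>2^s\}
=1+\sum_{s=0}^{R-1}2^s\,\mathbf 1\{2^{-s}x\not\le b\}.
\]
Summing with the weights $w(x)$ gives at most $1+2KR$.
\end{proof}

Taking $N=k$ in this proof and using Theorem~\ref{thm:upper} gives a second description of the price of a monotone norm. Up to factors polylogarithmic in $k$ and $d$, it equals $\sigma_k$, the stretch needed to dominate the norm on $k$ vectors by a randomly weighted $\ell_\infty$ norm.

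\section{Families of norms}\label{sec:families}

For $\zeta\in[0,\infty)^d$, write $\|x\|_\zeta=\max_i\zeta_i|x_i|$. An \emph{average of maxima} is a seminorm of the form $M(x)=\E\|x\|_\zeta$ for an integrable random $\zeta$. These seminorms correspond to the max-zonoids of extreme value theory \citep{Mol08}. All our upper bounds come from the next lemma.

\begin{lemma}\label{lem:sample}
Suppose that for every family of at most $k$ nonzero vectors $v^j$, there is an average of maxima $M$ with $M(v^j)\ge\|v^j\|$ for all $j$ and $M(x)\le\beta\|x\|$ for all $x$. Then $\sigma_k\le4\beta\ln^2(2k)$, and hence $\Price_k=O(\beta\log^4k)$.
\end{lemma}

\begin{proof}
Let $u^j=v^j/M(v^j)$ and $\rho(\zeta)=\max_j\|u^j\|_\zeta$. Then $\E\rho(\zeta)\le k$. Draw a Poisson process of pairs $(\zeta,r)$ with intensity $2\ln(2k)\Pr(d\zeta)\,dr$ on the region $\rho(\zeta)/(2k)<r\le\rho(\zeta)$. Let $\xi$ be the coordinate-wise maximum of the vectors $\zeta/r$, or $0$ if there are none. Bounding the maximum by the sum and integrating $dr/r$ gives
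\[
\E\|x\|_\xi\le2\ln^2(2k)\,M(x).
\]
For each $j$, the number of pairs with $r\le\|u^j\|_\zeta$ is Poisson with mean at least
\[
2\ln(2k)\,\big(1-\E\rho(\zeta)/(2k)\big)\ge\ln(2k).
\]
So with probability at least $1/2$, we have $\|u^j\|_\xi\ge1$ for all $j$. Condition on this event, which at most doubles $\E\|x\|_\xi$. Choose $i_j$ with $\xi_{i_j}|v^j_{i_j}|\ge M(v^j)\ge\|v^j\|$. Then $g_I(x)\le\|x\|_\xi$, which bounds $\sigma_k$. The bound on the price follows from Theorem~\ref{thm:upper}.
\end{proof}

When $M$ is given as an explicit finite sum of weighted $\ell_\infty$ seminorms, this sampler takes expected polynomial time. All our explicit lower bounds come from one configuration.

\begin{lemma}\label{lem:blocks}
Let the norm be monotone and $1\le r\le k-1$. Let $u^{j,t}\ge0$, for $j,t\in\{1,\dots,r\}$, have pairwise disjoint supports. Suppose that each $u^j=\sum_tu^{j,t}$ has norm at least $1$, and that $x^\pi=\sum_ju^{j,\pi_j}$ has norm at most $\eta$ for every $\pi\in\{1,\dots,r\}^r$. Then
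\[
\Price_k\ge\frac{1-\eta}{3\eta}
\qquad\text{and}\qquad
\max\{1,\Price_{k,N}\}\ge\frac1{36\,\eta\ln(4N)}.
\]
\end{lemma}

\begin{proof}
Let $b\ge0$ satisfy $u^j\not\le b$ for at least $r/2$ indices $j$. For each such $j$, some $t$ has $u^{j,t}\not\le b$. So for a uniform $\pi$,
\[
\Pr\{x^\pi\not\le b\}\ge1-(1-1/r)^{r/2}>1/3.
\]
Let $X$ be the law of $x^\pi$, with any mass at the origin removed. The second bound now follows from Lemma~\ref{lem:box}.

For the first bound, apply Lemma~\ref{lem:pin} to $X$ and the padded centers $\{0,u^1,\dots,u^r\}$, which have cost at most $\eta$. The upper corner $b$ of the leaf of $0$ satisfies $u^j\not\le b$ for all $j$. So weight at least $1/3$ lies outside this leaf and pays at least $1-\eta$ per unit.
\end{proof}

In Appendix~\ref{apx:families}, we deduce Theorem~\ref{thm:families} from these two lemmas.

We end with a consequence for explanations that do not depend on the norm. \citet{MPS25} showed that no distribution over trees can compete with the optimal $\ell_p$ clustering for all $p$ at once. Their example uses a point whose nearest center changes with $p$. Once the data and the clustering are fixed, a single distribution does exist.

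\begin{corollary}\label{cor:universal}
Fix a data set $X$, a set $C$ of $k$ centers, and a map $c:X\to C$. There is a distribution over trees with $k$ leaves such that
\[
\E\cost(X,\calT)\le O(\log^4k)\sum_{x\in X}w(x)\|x-c(x)\|
\]
for every norm that is an average of maxima, including $\ell_p$ for all $1\le p\le\infty$.
\end{corollary}

\begin{proof}
Trees pinned to $C$ induce finitely many maps $X\to C$, and both sides of the inequality are linear in the norm. A convex combination of norms in the class is again in the class. By Lemma~\ref{lem:sample} and Theorem~\ref{thm:upper}, some pinned tree satisfies the inequality for that combination. Now apply Fact~\ref{fact:minimax}. The $\ell_p$ norms belong to the class by Lemma~\ref{lem:closure}.
\end{proof}

\appendix

\section{Proofs in Section~\ref{sec:lower}}\label{apx:pin}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Let $B=\Price_k\cdot\cost(X,C)$. Add weight $W$ at each point of $C$. This does not change the cost of $C$, so some tree with at most $k$ leaves has cost at most $B$ on the enlarged data set. The leaf containing $c\in C$ has its center within distance $B/W$ of $c$. For large $W$, the $k$ points of $C$ therefore lie in distinct leaves, one in each.

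Moving each leaf center to the corresponding point of $C$ gives a pinned tree whose cost on $X$ is at most $B+w(X)B/W$. Pinned trees have only finitely many possible costs on $X$. Letting $W\to\infty$ proves the lemma.
\end{proof}

\section{Proofs in Section~\ref{sec:families}}\label{apx:families}

The following facts are known in substance \citep{GLSW02,Mol08}. We include proofs for completeness. We write $|x|^p$ for the vector $(|x_i|^p)_i$.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(i)] Averages of maxima are closed under nonnegative linear combinations. If $M$ is an average of maxima and $1\le p<\infty$, then so is $x\mapsto M(|x|^p)^{1/p}$. In particular, all weighted $\ell_p$ seminorms, $1\le p\le\infty$, are averages of maxima.
\item[(ii)] For each $\ell$, some average of maxima lies between $(1-1/e)\Top_\ell$ and $\Top_\ell$.
\item[(iii)] Every Orlicz norm is within an absolute constant factor of an average of maxima.
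\end{enumerate}
\end{lemma}

\begin{proof}
(i) Linear combinations correspond to scaled mixtures of the laws of $\zeta$. This gives the weighted $\ell_1$ seminorms. For $p>1$, draw a Poisson process of pairs $(\zeta,t)$, $t>0$, with intensity $\Pr(d\zeta)\,dt$, and let $\xi_i=\sup(\zeta_i/t)^{1/p}$. Then
\[
\Pr\{\|x\|_\xi^p\le y\}=\exp\big(-M(|x|^p)/y\big),
\]
so $\E\|x\|_\xi=\Gamma(1-1/p)\,M(|x|^p)^{1/p}$. Divide $\xi$ by $\Gamma(1-1/p)$.

(ii) Let the $\zeta_i$ be independent, equal to $\ell$ with probability $1/\ell$ and to $0$ otherwise. We have $\|x\|_\zeta\le\ell x^*_\ell+\sum_i\zeta_i(|x_i|-x^*_\ell)_+$, and the right side has mean $\Top_\ell(x)$. With probability at least $1-1/e$, one of the $\ell$ largest coordinates has $\zeta_i=\ell$. Given this, a uniformly chosen such coordinate is uniform among those $\ell$. This gives the lower bound.

(iii) In a fixed dimension, we may approximate $G$ by a convex piecewise linear function that vanishes near $0$. So assume that $G(s)=\int(as-1)_+\,\nu(da)$ for a finitely supported measure $\nu$. Independently for each $i$, let $\zeta_i$ be the largest point of a Poisson process with intensity $\nu$, or $0$ if there is none. Let $\|x\|=1$ and $\Lambda(y)=\sum_i\nu\{a:a|x_i|>y\}$. Then
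\[
\E\|x\|_\zeta=\int_0^\infty\big(1-e^{-\Lambda(y)}\big)\,dy,
\qquad
\int_1^\infty\Lambda(y)\,dy=\sum_iG(|x_i|)=1.
\]
Thus $\E\|x\|_\zeta\le2$. The function $\Lambda$ is nonincreasing. If $\Lambda(1)\ge1$, the interval $[0,1]$ contributes at least $1-1/e$. Otherwise $1-e^{-\Lambda}\ge(1-1/e)\Lambda$ on $[1,\infty)$, and that interval contributes at least $1-1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
\textbf{Part (a):}
An ordered norm is a nonnegative combination of the norms $\Top_\ell$. A Lorentz norm has the form $M(|x|^p)^{1/p}$ for an ordered norm $M$. For $q\le p$ and $q<\infty$, the norm $\ell_q(\ell_p)$ equals $M(|x|^q)^{1/q}$, where $M$ is the sum of the $\ell_{p/q}$ norms of the blocks. For $q=p=\infty$, it is $\ell_\infty$. By Lemma~\ref{lem:closure}, all these norms and all Orlicz norms satisfy the hypothesis of Lemma~\ref{lem:sample} with $\beta=O(1)$.

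\medskip\noindent\textbf{Part (b):}
Write $x[t]$ for the $t$-th block of $x$. Let $\alpha=1/(1-p/q)$ be the exponent conjugate to $q/p$. For each of at most $k$ nonzero vectors $v^j$, duality gives $a^j\ge0$ with $\|a^j\|_\alpha=1$ and $\sum_ta^j_t\|v^j[t]\|_p^p=\|v^j\|^p$. Let $a_t=\max_ja^j_t$, so that $\|a\|_\alpha\le k^{1/\alpha}$. The weighted $\ell_p$ seminorm
\[
M(x)=\Big(\sum_ta_t\|x[t]\|_p^p\Big)^{1/p}
\]
satisfies $M(v^j)\ge\|v^j\|$. By H\"older's inequality, $M(x)\le k^{1/p-1/q}\|x\|$. Lemma~\ref{lem:sample} gives $\Price_k=O(k^{1/p-1/q}\log^4k)$.

For the lower bound, let $r=k-1$, and let $u^{j,t}$ be $r^{-1/p}$ times the $t$-th basis vector of block $j$. Lemma~\ref{lem:blocks} applies with $\eta=r^{1/q-1/p}$. Together with $\Price_k\ge1$, it gives $\Price_k=\Omega(k^{1/p-1/q})$.

\medskip\noindent\textbf{Part (c):}
Since $\sigma_k\le k$, Theorem~\ref{thm:upper} gives $\Price_k=O(k\log^2k)$. By John's theorem \citep{John48}, the unit ball contains a unique ellipsoid of largest volume and is contained in $\sqrt d$ times that ellipsoid. By uniqueness, the ellipsoid is invariant under sign changes, so it is the unit ball of a weighted $\ell_2$ norm. Lemma~\ref{lem:sample} then applies with $\beta=\sqrt d$.

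For the lower bound, use the construction of part (b) for $\ell_\infty(\ell_1)$, with $r=\min\{k-1,\lfloor\sqrt d\rfloor\}$ blocks of size at least $r$. Here $\eta=1/r$.

\medskip\noindent\textbf{Part (d):}
Every symmetric norm is within a factor $1+\log d$ of an ordered norm, an observation also used by \citet{PRS23}. To see this, let $\phi(\ell)=\|e_1+\dots+e_\ell\|$ and
\[
M(x)=\sum_{s=0}^{\lfloor\log d\rfloor}\frac{\phi(2^s)}{2^s}\,\Top_{2^s}(x).
\]
Keeping the $2^s$ largest coordinates of $|x|$ and averaging over their permutations shows that each term is at most $\|x\|$. Splitting $x^*$ into the index ranges $[2^s,2^{s+1})$ shows that $\|x\|\le\sum_sx^*_{2^s}\phi(2^s)\le M(x)$. Lemmas~\ref{lem:closure} and~\ref{lem:sample} give $\Price_k=O(\log d\cdot\log^4k)$. The bound $O(k\log^2k)$ from part (c) also holds.

For the lower bound, we imitate a block structure inside a symmetric norm, in the spirit of \citet{Lin72}. We may assume that $d\ge4$. Let $r\le k-1$ be the largest integer with $2(2r)^r\le d$, so that $r=\Omega(\min\{k,\log d/\log k\})$. Put $n_j=(2r)^j$ and define
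\[
\|x\|=\max_{1\le j\le r}\ 2^{-j}\,\Top_{n_j}(x).
\]
Take disjoint blocks of sizes $n_1,\dots,n_r$, and divide each into $r$ equal groups. Let $u^{j,t}$ equal $r^{-j}$ on group $t$ of block $j$, and $0$ elsewhere. Then $\Top_{n_j}(u^j)=2^j$, so $\|u^j\|\ge1$. The entries of $x^\pi$ in block $i$ sum to $2^i/r$, and its entries beyond block $j$ are at most $r^{-j-1}$. Hence
\[
\Top_{n_j}(x^\pi)\le\sum_{i\le j}\frac{2^i}{r}+n_j\,r^{-j-1}\le\frac{3\cdot2^j}{r}.
\]
Lemma~\ref{lem:blocks} applies with $\eta=3/r$ and gives $\Price_k=\Omega(r)$.
\end{proof}

For large enough $d$, the norms in parts (c) and (d) have $\eta=O(1/k)$. The second bound of Lemma~\ref{lem:blocks} then shows that achieving a ratio $P\ge1$ requires $2^{\Omega(k/P)}$ leaves, as stated in the introduction.

\end{document}
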